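# Failure of partial regularity and of the Baire class qualification in linear-quadratic control problems governed by a first order PDE system

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the Dirichlet integral with a load term over vector functions of $m$ variables which have affine boundary values and whose Jacobian lies in a compact convex polytope. For every $m\ge3$ we construct one polytope, for a large number of state components, with two properties. First, each compact nowhere dense subset of the interior of the domain is the discontinuity set of the unique optimal control for suitable boundary values and a $C^\infty$ load. Second, for suitable boundary values and a $C^m$ load, the optimal control has no representative of first Baire class. The class-qualified problem of Pickenhain and Wagner then has no solution, although its infimum is the true minimal value.

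**Keywords:** control problems with multiple integrals, gradient constraints, Baire classification, partial regularity, null Lagrangians.

## 1. Introduction

### 1.1. Problem formulation

Our subject is the following linear-quadratic problem (P) of Dieudonné–Rashevsky type:
$$J(x,u)=\int_\Omega\Big(\tfrac12|u(t)|^2-f(t)\cdot x(t)\Big)dt\to\text{Min!}\tag{1}$$
over Lipschitz maps $x:\Omega\to\mathbb R^n$ and measurable $u:\Omega\to\mathbb R^{n\times m}$, subject to

*state equations*
$$\nabla x(t)=u(t)\quad\text{a.e. on }\Omega,\tag{2}$$
*control restrictions*
$$u(t)\in U\quad\text{a.e. on }\Omega,\tag{3}$$
and *boundary conditions*
$$x(t)=At\quad\text{on }\partial\Omega.\tag{4}$$

We assume throughout:

(A1) $\Omega\subset\mathbb R^m$ is the closure of a bounded connected Lipschitz domain.

(A2) $U$ is a compact convex polytope, and $A\in\operatorname{int}U$.

(A3) The load $f$ is continuous.

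By strict convexity, (P) has exactly one solution $(x^*,u^*)$. By Jensen's inequality, relaxation with Young measures changes neither the minimal value nor the optimal state.

### 1.2. Outline and main result of the paper

Let $\mathcal B^0$ be the class of continuous functions, and let $\mathcal B^{k+1}$ consist of the pointwise limits of sequences from $\mathcal B^k$. The following notion is due to Pickenhain and Wagner (1999).

DEFINITION 1.1 *The class-qualified problem $(\mathrm P)_{\mathcal B^k}$ is (P) with the additional requirement that every entry of $\nabla x$ agree a.e. with a function from $\mathcal B^k$.*

For $k\ge2$ the requirement is void. For $k=1$ it leads to a maximum principle with Radon measures as multipliers. Pickenhain (2002, Theorem 2.1) proved, under Slater-type assumptions, that the qualification does not change the infimum of the relaxed problem, and based a duality theory on this fact.

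This leaves open whether the qualified infimum is attained, that is, whether the optimal control itself is of first Baire class. A bounded function which is continuous a.e. agrees a.e. with its upper semicontinuous envelope, which belongs to $\mathcal B^1$. Thus a partial regularity theorem would give attainment. We show that both properties fail already for (P).

THEOREM 1.1 *For every $m\ge3$ there exist $n\in\mathbb N$, $c_0>0$ and a compact convex polytope $U\subset\mathbb R^{n\times m}$ such that the following holds for every $\Omega$ satisfying* (A1).

*(a) For every compact nowhere dense set $E\subset\operatorname{int}\Omega$ there are $A\in\operatorname{int}U$ and $f\in C^\infty$ such that $x^*$ is of class $C^1$ on $\Omega\setminus E$, while the essential oscillation of $u^*$ is at least $c_0$ on every neighbourhood of every point of $E$.*

*(b) There are $A\in\operatorname{int}U$ and $f\in C^m$ such that $u^*$ has no representative of first Baire class.*

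In (a), the measure of $E$ can be arbitrarily close to that of $\Omega$.

COROLLARY 1.1 *For the data in (b), the problems $(\mathrm P)_{\mathcal B^0}$ and $(\mathrm P)_{\mathcal B^1}$ have the same infimum as (P), and neither has a solution.*

We do not estimate $n$. The case $m=2$ remains open, as does the question whether (b) can occur with $f\in C^\infty$.

For scalar problems with gradient constraints there is an extensive regularity theory; see Brezis and Stampacchia (1968) and, for polygons in the plane, De Silva and Savin (2010). For unconstrained vector problems with smooth uniformly convex integrands of quadratic growth, minimizers are $C^1$ outside a closed null set (Morrey, 1968; Giusti and Miranda, 1968). For the quasiconvex theory, see Evans (1986) and De Filippis, Kristensen, Mingione and Strong (2026).

The closest counterexamples are those of Nečas (1977), Šverák and Yan (2000, 2002) and Mooney and Savin (2016). They have point singularities and specially constructed nonlinear integrands. The nowhere $C^1$ maps of Müller and Šverák (2003) are critical points of nonconvex integrals, but not minimizers. In Theorem 1.1, the only nonlinearity comes from finitely many linear inequalities with constant coefficients.

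From Nečas and from Šverák and Yan we take the ansatz $t\otimes t$ times a radial function. From Šverák and Yan we also take the idea of certifying minimality by a quadratic null Lagrangian which is positive on differences of gradient values. The main task here is to achieve this with finitely many linear constraints.

In Section 2 we use the folding theorem of Zalgaller and Krat to pass from a nonconvex polyhedron with this positivity property to a convex polytope. In Section 3 we construct such a polyhedron, within which a gradient can move from one constant value to another. In Section 4 we trigger these transitions by arbitrarily small loads and prove the theorem.

### 1.3. Notations

A *polyhedron* is a finite union of compact convex polytopes. A map is *PL* if it is continuous and affine on each cell of a finite polyhedral partition. Such maps are Lipschitz and carry polyhedra to polyhedra. We use the elementary facts on triangulations from Rourke and Sanderson (1972). A *spline* is a compactly supported $C^1$ map with PL gradient.

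For a quadratic form $q$, we write $q(\cdot,\cdot)$ for its symmetric bilinear form.

DEFINITION 1.2 *A set $\Sigma$ is $q$-positive if there is $c>0$ with $q(X-X')\ge c|X-X'|^2$ for all $X,X'\in\Sigma$.*

For $m\times m$ matrices put $N(X)=(\operatorname{tr}X)^2-\operatorname{tr}(X^2)$. Integration by parts gives
$$\int_\Omega N(\nabla y,\nabla\eta)\,dt=0\tag{5}$$
for Lipschitz vector fields $y,\eta$ with $\eta=0$ on $\partial\Omega$. Divergence and trace act separately on each member of a tuple of vector fields or matrices.

Let $\Delta^{-1}$ denote the Newtonian potential. Then
$$\nabla^2\Delta^{-1}g=\mathcal Rg+\tfrac1m\,g\,\mathrm{Id},$$
where $\mathcal R$ is the principal value convolution with a constant multiple of
$$|t|^{-m}\big(\mathrm{Id}-m\,t\otimes t/|t|^2\big).$$
It is bounded on $L_2$ and commutes with translations and dilations.

We also use Bogovskiĭ's theorem (Galdi, 2011, Section III.3). On a bounded connected Lipschitz domain, every $h\in C_c^\infty$ with integral zero is the divergence of a $C_c^\infty$ vector field. This field can be chosen with $W^{k+1}_p$ norm at most $C_{k,p}\|h\|_{W^k_p}$ for all $k\ge0$ and $1<p<\infty$.

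Finally, $\mathcal G$ is the group of signed permutation matrices of order $m$.

## 2. Folding of positive polyhedra

A *Euclidean complex* is a finite simplicial complex whose simplices carry Euclidean metrics that agree on common faces. The following result is due to Zalgaller (1958) in low dimensions and to Krat (2004) in general; see also Minemyer (2015).

THEOREM 2.1 *Every Euclidean complex admits a continuous map into some $\mathbb R^d$ which is an affine isometry on each simplex of a finite subdivision.*

Such a map preserves the lengths of paths.

LEMMA 2.1 *Let $\Sigma$ be a $q$-positive polyhedron in a finite-dimensional space $V$, with $0\in\Sigma$. There are a PL map $\Psi:\Sigma\to\mathbb R^d$ and a compact convex polytope $K\subset V\times\mathbb R^d$ such that $K$ contains the graph of $\Psi$, $(0,2\Psi(0))\in\operatorname{int}K$, and*
$$\Psi(X)\cdot\big(p-\Psi(X)\big)\ge q(X,P-X)\qquad\text{for all }X\in\Sigma,\ (P,p)\in K.\tag{6}$$
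*If a finite group of linear maps preserves $q$ and a subpolyhedron $\Sigma_0\subset\Sigma$, then $\Psi$ can be chosen constant on its orbits in $\Sigma_0$.*

*Proof. Step 1: passage to a cone.* Put
$$\bar\Sigma=\{(sX,s):X\in\Sigma,\ 0\le s\le1\},\qquad \bar q(X,s)=q(X)+\Lambda s^2 .$$
The identity $sX-s'X'=s(X-X')+(s-s')X'$ gives
$$q(sX-s'X')\ge\tfrac c2s^2|X-X'|^2-C(s-s')^2 .$$
Fix $\Lambda>C$. Then $\bar q(Y-Y')>0$ for distinct $Y,Y'\in\bar\Sigma$. Triangulate $\Sigma$ and take the cones over its simplices. The form $\bar q$ turns $\bar\Sigma$ into a Euclidean complex.

*Step 2: shortcuts.* We enlarge this complex so that any two points $Y,Y'\in\bar\Sigma$ can be joined by a path of squared length at most $\bar q(Y-Y')$.

Let $S,S'$ be two simplices containing the apex $0$. If one contains the other, straight segments suffice. Otherwise let $\pi$ be the $\bar q$-orthogonal projection onto $F=\operatorname{span}(S\cap S')$. Let $\mathcal C,\mathcal C'$ be the convex cones generated by $(1-\pi)S$ and $(1-\pi)S'$. Within each of them, lengths $\|\cdot\|$ and angles are measured by $\bar q$.

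Take unit vectors $e\in\mathcal C$, $e'\in\mathcal C'$ and a relative interior point $Y_0$ of $S\cap S'$. For small $s>0$,
$$Y_0+se\in S\setminus S',\qquad Y_0+se'\in S'.$$
Hence $\bar q(e-e')>0$, that is, $\bar q(e,e')<1$. By compactness there is $\varepsilon\in(0,1/2)$ such that
$$\bar q(e,e')\le\|e\|\,\|e'\|\cos3\varepsilon\qquad(e\in\mathcal C,\ e'\in\mathcal C').\tag{7}$$

In each cone choose a finite set of rays which is $\varepsilon$-dense in angle. Join the two cones at their vertices. For each pair of chosen rays, one from each cone, attach an abstract plane sector of angle $\varepsilon$ along these rays. Call the resulting space $\mathcal Z$.

Any $e\in\mathcal C$ and $e'\in\mathcal C'$ are connected in $\mathcal Z$ through at most three plane sectors of total angle at most $3\varepsilon$. Unfolding these sectors gives a path of squared length at most
$$\|e\|^2+\|e'\|^2-2\|e\|\,\|e'\|\cos3\varepsilon\le\bar q(e-e'),$$
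where we used (7).

The map $Y\mapsto(\pi Y,Y-\pi Y)$ embeds $S\cup S'$ in $F\times\mathcal Z$, isometrically on each of the two simplices. By Pythagoras' theorem, $F\times\mathcal Z$ contains the required paths from $S$ to $S'$. They lie in a compact polyhedral part of this product. Attach that part to $\bar\Sigma$ along $S\cup S'$.

Doing this for all pairs and triangulating, we obtain a Euclidean complex $\Pi\supset\bar\Sigma$ with the required paths.

*Step 3: symmetry and folding.* Subdivide $\Pi$ so that the cone over $\Sigma_0$ is a subcomplex on which the group acts simplicially. Identify the points of this subcomplex which lie in the same orbit. After one barycentric subdivision, these are isometric identifications of simplices which preserve the natural order of their vertices. After two further barycentric subdivisions, the quotient is a Euclidean complex.

Apply Theorem 2.1 to the quotient. On $\bar\Sigma$ we obtain a PL map $\bar\Psi$ which is isometric on the simplices of a subdivision and constant on the identified orbits. By Step 2,
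$$|\bar\Psi(Y)-\bar\Psi(Y')|^2\le\bar q(Y-Y').$$
Normalize $\bar\Psi(0)=0$. For small $s_0>0$, every segment from $0$ to $(s_0X,s_0)$ lies in one simplex of the subdivision. Hence $\Psi(X)=s_0^{-1}\bar\Psi(s_0X,s_0)$ satisfies
$$|\Psi(X)|^2=q(X)+\Lambda,\qquad|\Psi(X)-\Psi(X')|^2\le q(X-X').$$
Expanding the second relation gives
$$\Psi(X)\cdot\Psi(X')-q(X,X')\ge\Lambda,\quad\text{with equality for }X'=X.\tag{8}$$

*Step 4: the polytope.* By (8), each linear function $(P,p)\mapsto\Psi(X)\cdot p-q(X,P)$ is at least $\Lambda$ on the graph of $\Psi$, and at least $2\Lambda$ at $(0,2\Psi(0))$. All these functions are therefore at least $\Lambda$ on one small cube centred at that point. Let $K$ be the convex hull of this cube and the graph. Subtracting the equality in (8) gives (6). ■

## 3. A positive polyhedron of gradients

From now on $m\ge3$. We work with states $(w^1,w^2,y)$, where $w^1,w^2\in\mathbb R^{m\times m}\otimes\mathbb R^3$ and $y\in\mathbb R^m$. Reading the matrices by rows, we regard such a state as $6m+1$ vector fields. Let $L$ be the sum of the forms $N$ over their Jacobians.

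A matrix $O\in\mathcal G$ acts by $w^k\mapsto Ow^kO^{\mathrm T}$ and $y\mapsto Oy$. We also put $\Theta(w^1,w^2,y)=(w^2,w^1,-y)$. The induced actions on gradients preserve $L$ and the Euclidean norm.

### 3.1. The smooth model

Put $\beta=m+\frac43$, and let $\mu,\alpha,\omega\in(0,1)$ be small. Choose a smooth function $a:\mathbb R\to[-\alpha,\beta]$ with $|a'|\le\alpha$ which equals $\beta$ near $-\infty$ and $-\alpha$ near $+\infty$. Define
$$\varrho(\tau)=\exp\int_0^\tau a,\qquad b(\tau)=\mu\int_\tau^\infty\varrho,\qquad\nu(\gamma)=\tfrac12(\sqrt3,\cos\gamma,\sin\gamma).$$
Let $b_0=b(-\infty)$ and $Q=(0,0,b_0\mathrm{Id})$. Writing $\tau=\log|t|$ and $\theta=t/|t|$, we set
$$x^\circ(t)=\Big(\frac{t\otimes t}{|t|}\otimes\varrho(\tau)\nu(\omega\tau),\ 0,\ b(\tau)t\Big).\tag{9}$$
The slow rotation $\nu(\omega\tau)$ will keep the cones over the gradient values positive after approximation by splines.

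We have $\nabla x^\circ(t)=\Phi(\tau,\theta,\omega\tau)$, where $\Phi(\tau,\theta,\gamma)=(W,0,Y)$ is given by
$$W_{ikj}=p\,(\delta_{ij}\theta_k+\delta_{kj}\theta_i)-s\,\theta_i\theta_k\theta_j,\qquad Y=b\,\mathrm{Id}-\mu\varrho\,\theta\otimes\theta,$$
with
$$p=\varrho\,\nu(\gamma),\qquad\dot p=\varrho'\nu(\gamma)+\omega\varrho\,\nu'(\gamma),\qquad s=p-\dot p.$$
Here $\gamma\in\mathbb R/2\pi\mathbb Z$ is treated as an independent variable. Near $\tau=+\infty$ the quotient $\Phi/\varrho$ does not depend on $\tau$. Near $\tau=-\infty$ the same holds for $(\Phi-Q)/\varrho$.

A tilde denotes evaluation at a second point $(\tilde\tau,\tilde\theta,\tilde\gamma)$, and $[h]=h-\tilde h$. Put
$$I=\Big|\int_{\tilde\tau}^\tau\varrho\,\Big|,\qquad d_1^2=I^2+\varrho\tilde\varrho\big(|[\theta]|^2+|[\nu]|^2\big),\qquad d_2^2=\varrho^2+\tilde\varrho^2+(b+\tilde b-b_0)^2 .$$

LEMMA 3.1 *The parameters can be chosen so that, for all pairs of points,*
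$$L(\Phi-\tilde\Phi)\ge\mu^2d_1^2,\qquad L(\Phi-Q-\Theta\tilde\Phi)\ge d_2^2.\tag{10}$$

*Proof.* Let $c=\theta\cdot\tilde\theta$. Direct contraction gives
$$\sum_kW_{ikk}=\big((m+1)p-s\big)\theta_i,$$
$$\sum_{i,k,j}W_{ikj}\cdot\tilde W_{ijk}=(m+3)c\,p\cdot\tilde p-2c\,(p\cdot\tilde s+s\cdot\tilde p)+c^3s\cdot\tilde s.$$
With $B=m\,p\cdot\tilde p+p\cdot\tilde{\dot p}+\dot p\cdot\tilde p$, we obtain
$$L(W,\tilde W)=(m-1)cB+c(1-c^2)\,s\cdot\tilde s.$$
In particular, $L(W)=(m-1)(m+2a)\varrho^2\ge2\varrho^2$, and
$$L([W])=(m-1)\big(m|[p]|^2+2[p]\cdot[\dot p]\big)+2(1-c)\big((m-1)B-c(1+c)\,s\cdot\tilde s\big).\tag{11}$$

We first prove the second inequality in (10). The difference there is
$$\big(W,\ -\tilde W,\ (b+\tilde b-b_0)\mathrm{Id}+H\big),\qquad |H|\le\mu(\varrho+\tilde\varrho).$$
Since $N(\kappa\,\mathrm{Id}+H)\ge\kappa^2-C_m|H|^2$, the inequality holds for small $\mu$. Fix such a $\mu\le1/3$, depending only on $m$.

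The last bracket in (11) equals $\varrho\tilde\varrho\big((\nu\cdot\tilde\nu)\Gamma+O(\omega)\big)$, where
$$\Gamma=(m-1)(m+a+\tilde a)-c(1+c)(1-a)(1-\tilde a).$$
This expression is affine in each of $a,\tilde a$, and $-\frac14\le c(1+c)\le2$. At $(a,\tilde a)=(0,0)$, $(0,\beta)$ and $(\beta,\beta)$ it is bounded below, respectively, by
$$m(m-1)-2,\qquad(m-1)(m+\beta)-\tfrac14(\beta-1),\qquad m^2-\tfrac53m-\tfrac{26}9 .$$
For $m\ge3$ all three numbers are at least $10/9$. Hence $\Gamma\ge1$ on $[-\alpha,\beta]^2$ for small $\alpha$. Since $\nu\cdot\tilde\nu\ge\frac12$, the last term in (11) is at least $\frac13\varrho\tilde\varrho|[\theta]|^2$ for small $\omega$.

The vector $\nu'$ is the image of $\nu$ under a fixed skew-symmetric matrix. Thus $[p]\cdot[\varrho\nu']=0$, and
$$m|[p]|^2+2[p]\cdot[\dot p]=m[\varrho]^2+2[\varrho][\varrho']+(m+a+\tilde a)\varrho\tilde\varrho|[\nu]|^2 .$$
We may assume $\tau\ge\tilde\tau$. From $\varrho'=a\varrho$ and $\varrho''=(a^2+a')\varrho$ we get
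$$-\alpha I\le[\varrho]\le\beta I,\qquad-\alpha I\le[\varrho']\le(\beta^2+1)I.$$
Therefore $[\varrho][\varrho']\ge-\alpha(\beta^2+1)I^2$. Finally,
$$\begin{aligned}N([Y])&=(m-1)\mu^2\big(mI^2+2I[\varrho]\big)-2\mu^2\varrho\tilde\varrho(1-c^2)\\&\ge(m-1)(m-2\alpha)\mu^2I^2-2\mu^2\varrho\tilde\varrho|[\theta]|^2 .\end{aligned}$$
Adding these estimates proves the first inequality in (10), once $\alpha$ is small in terms of $\mu$ and $m$. ■

The parameters are now fixed.

### 3.2. The piecewise quadratic model

LEMMA 3.2 *Every $\varphi\in C_c^\infty(\mathbb R^m)$ is a limit in $W^2_\infty$ of splines supported in arbitrarily small neighbourhoods of $\operatorname{supp}\varphi$. If $\varphi$ is affine near $0$, the splines can be chosen equal to $\varphi$ on a fixed neighbourhood of $0$.*

*Proof.* Any $m$ of the vectors $v_l=(1,l,\dots,l^{m-1})$, $1\le l\le m+2$, are linearly independent. The centred box spline $M$ with these directions is therefore compactly supported, piecewise quadratic and $C^1$ (de Boor, Höllig and Riemenschneider, 1993, Chapter I). Its Fourier transform is
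$$\hat M(\eta)=\prod_l\frac{\sin(v_l\cdot\eta/2)}{v_l\cdot\eta/2}.$$
At each nonzero point of $2\pi\mathbb Z^m$, at least three factors vanish. Poisson summation gives $\sum_{k\in\mathbb Z^m}P(k)M(\cdot-k)=P*M$ for polynomials $P$ of degree at most two. The difference $P*M-P$ is constant, and it vanishes for affine $P$. By Taylor's formula, the splines $\sum_k\varphi(hk)M(t/h-k)$ have the stated properties as $h\to0$. ■

Put $T=2\pi/\omega$, $\lambda=e^T$, and
$$D_+\varphi(t)=\lambda^{1-\alpha}\varphi(t/\lambda),\qquad D_-\varphi(t)=\lambda^{-1-\beta}\varphi(\lambda t).$$
The map $x^\circ$ is $D_+$-invariant near infinity, and $x^\circ-Qt$ is $D_-$-invariant near $0$. A radial partition of unity generated by dilation with $\lambda$ gives
$$x^\circ=\varphi_0+\sum_{l\ge0}D_+^l\varphi_++\sum_{l\ge0}D_-^l\varphi_- .$$
Here $\varphi_\pm\in C_c^\infty(\mathbb R^m\setminus\{0\})$, and $\varphi_0\in C_c^\infty(\mathbb R^m)$ equals $Qt$ near $0$. All three maps are $\mathcal G$-equivariant.

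Approximate them by Lemma 3.2 and average over $\mathcal G$. With the resulting equivariant splines $\psi_0,\psi_\pm$, put
$$\hat x=\psi_0+\sum_{l\ge0}D_+^l\psi_++\sum_{l\ge0}D_-^l\psi_- .\tag{12}$$
Then $\hat x\in C^{1,1}$ and $\nabla\hat x(0)=Q$. For large $R$,
$$\begin{aligned}\nabla\hat x(\lambda t)&=\lambda^{-\alpha}\nabla\hat x(t)&&(|t|_\infty\ge R),\\ \nabla\hat x(t/\lambda)-Q&=\lambda^{-\beta}\big(\nabla\hat x(t)-Q\big)&&(|t|_\infty\le1/R).\end{aligned}\tag{13}$$
Define
$$\Sigma_1=\nabla\hat x(\mathbb R^m)\ \cup\bigcup_{|t|_\infty\ge R}\operatorname{conv}\{0,\nabla\hat x(t)\}\ \cup\bigcup_{|t|_\infty\le1/R}\operatorname{conv}\{Q,\nabla\hat x(t)\},$$
and put $\Sigma_*=\Sigma_1\cup(Q+\Theta\Sigma_1)$.

LEMMA 3.3 *For sufficiently close approximations and large $R$, the set $\Sigma_*$ is an $L$-positive, $\mathcal G$-invariant polyhedron.*

*Proof.* Invariance follows from equivariance of $\hat x$. By (13), each of the two families of segments is generated by one compact cubical shell. The map $\nabla\hat x$ is PL on these shells and on the region between them. Hence $\Sigma_*$ is a polyhedron.

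Consider the relative error
$$\mathcal E(\tau,\theta)=\varrho(\tau)^{-1}(\nabla\hat x-\nabla x^\circ)(e^\tau\theta).$$
The supports in (12) have bounded overlap. By scaling, the supremum and the Lipschitz constant of $\mathcal E$ can therefore be made smaller than any given $\varepsilon$. Moreover, $\mathcal E$ is $T$-periodic in $\tau$ near $+\infty$ and near $-\infty$. Put
$$e(\tau,\theta,\gamma)=\varrho(\tau)\sum_{\tau':\ \omega\tau'\equiv\gamma\ (\mathrm{mod}\ 2\pi)}\Big(1-\frac{|\tau-\tau'|}T\Big)_+\mathcal E(\tau',\theta).$$
Then $e$ and its first derivatives are bounded by $C\varepsilon\varrho$, and
$$\nabla\hat x(t)=(\Phi+e)(\tau,\theta,\omega\tau).$$
Near either end, $e/\varrho$ is independent of $\tau$. Letting $\tau$ tend to that end with $\theta,\gamma$ fixed, we see that $\Phi+e$ traces the segments in the definition of $\Sigma_1$. Thus, for large $R$, the set $\Sigma_1$ lies in the closure of the range of $\Phi+e$.

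Join two parameter points by a segment in $\tau$ and by a shortest path in $(\theta,\gamma)$, taking the latter at the endpoint with the smaller value of $\varrho$. The first derivatives of $\Phi$ are $O(\varrho)$, so integration along this route gives
$$|[\Phi]|\le Cd_1,\qquad|[e]|\le C\varepsilon d_1.$$
We also have
$$|\Phi-Q-\Theta\tilde\Phi|\le Cd_2,\qquad|e-\Theta\tilde e|\le C\varepsilon d_2 .$$
For small $\varepsilon$, both inequalities (10) therefore hold for $\Phi+e$ with half their constants. Together with these upper bounds, this proves that $\Sigma_*$ is $L$-positive. ■

### 3.3. Truncation by smooth auxiliary states

For $j\in\mathbb N$ and $i\in\mathbb N\cup\{\infty\}$, let
$$x^{ij}=\psi_0+\sum_{0\le l<j}D_+^l\psi_++\sum_{0\le l<i}D_-^l\psi_- .$$
This map has compact support. If $i<\infty$, it equals $Qt$ near $0$. The truncation errors are not smooth, but we can express them as fixed PL functions of smooth quantities. Terms containing $D_-^\infty$ or the factor $\lambda^{-\infty}$ are read as zero.

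LEMMA 3.4 *There are positively homogeneous PL maps $G_\pm$ on $\mathbb R^{1+m}$, and $(m+1)$-tuples $z_\pm$ of vector fields in $C_c^\infty(\mathbb R^m\setminus\{0\})$, such that*
$$\nabla x^{ij}-G_+(\operatorname{div}D_+^jz_+)-G_-(\operatorname{div}D_-^iz_-)\in\Sigma_1\tag{14}$$
*everywhere, for all $i,j$.*

*Proof.* Triangulate the shell $R\le|t|_\infty\le2R$ so that $\nabla\hat x$ is affine on each simplex. Let $X_+$ equal $\nabla\hat x$ on the inner cube and $0$ outside the outer cube. On the shell, interpolate the values $\nabla\hat x$ at the vertices on the inner boundary and $0$ at all other vertices. Each value taken on the shell lies in $\operatorname{conv}\{0,\nabla\hat x(t')\}$ for some $t'$ in the shell.

Construct $X_-$ in the same way on $1/(2R)\le|t|_\infty\le1/R$, with $X_-=\nabla\hat x$ outside this shell and $X_-=Q$ inside. The maps
$$g_\pm=\nabla\hat x-X_\pm-\sum_{l\ge0}\nabla D_\pm^l\psi_\pm$$
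are PL and have compact support in $\mathbb R^m\setminus\{0\}$. By (12) and (13), the expression
$$\nabla x^{ij}(t)-\lambda^{-\alpha j}g_+(\lambda^{-j}t)-\lambda^{-\beta i}g_-(\lambda^it)\tag{15}$$
equals
$$\begin{cases}\lambda^{-\alpha j}X_+(\lambda^{-j}t),&|t|_\infty\ge\lambda^jR,\\ Q+\lambda^{-\beta i}\big(X_-(\lambda^it)-Q\big),&|t|_\infty\le\lambda^{-i}/R,\\ \nabla\hat x(t),&\text{otherwise}.\end{cases}$$
All these values lie in $\Sigma_1$.

For $(\ell_0,\ell')\in\mathbb R\times\mathbb R^m$, put $G_\pm(\ell_0,\ell')=\ell_0\,g_\pm(\ell'/\ell_0)$ if $\ell_0>0$, and $G_\pm=0$ otherwise. Since $g_\pm$ have compact support, these maps are PL.

Choose nonnegative $\chi,\chi'\in C_c^\infty(\mathbb R^m\setminus\{0\})$ with disjoint supports, such that $\chi=1$ on $\operatorname{supp}g_\pm$ and $\int\chi'=1$. Set
$$\ell(t)=\chi(t)(1,t)-\chi'(t)\int\chi(t')(1,t')\,dt' .$$
Then $G_\pm(\ell(t))=g_\pm(t)$ and $\int\ell=0$. Bogovskiĭ's theorem on an annulus gives $z_\pm$ with $\operatorname{div}z_\pm=\ell$. By homogeneity, the expression in (14) equals (15). ■

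We append to the state an auxiliary part $z=(z^1,\dots,z^4)$, where each $z^k$ consists of $m+1$ vector fields. For its gradient $Z$ put
$$G(Z)=G_+(\operatorname{tr}Z^1)+G_-(\operatorname{tr}Z^2)+\Theta G_+(\operatorname{tr}Z^3)+\Theta G_-(\operatorname{tr}Z^4).$$
Let $R_1$ bound the entries of $\nabla z_\pm$, and define the polyhedron
$$\Sigma=\{(X+G(Z),Z):X\in\Sigma_*,\ |Z|_\infty\le R_1\}.$$
Lemma 3.3 and the Lipschitz continuity of $G$ show that every difference $(P,Z)$ of two points of $\Sigma$ satisfies $L(P)\ge c|P|^2-C|Z|^2$. Hence $\Sigma$ is $q$-positive for
$$q(P,Z)=c_1L(P)+c_2|Z|^2-|P|^2-|Z|^2,\tag{16}$$
if first $c_1$ and then $c_2$ is chosen large.

Apply Lemma 2.1 with $\Sigma_0=\Sigma_*\times\{0\}$, letting $\mathcal G$ act trivially on $Z$. This fixes $\Psi$ and $K$. We write $Q_1=0$ and $Q_2=(Q,0)$. Both points belong to $\Sigma$.

## 4. Irregularity theorems

### 4.1. Local transitions

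LEMMA 4.1 *There is a constant $C_0$ with the following property. Let $\iota\in\{1,2\}$, an open ball $B$, $\varepsilon>0$ and $k\in\mathbb N$ be given. Then there is $\zeta\in C^{1,1}$, compactly supported in $B$, with smooth auxiliary part $z$, such that:*

*A) $Q_\iota+\nabla\zeta\in\Sigma$ everywhere, and its value at the centre of $B$ is $Q_{3-\iota}$.*

*B) The function $g=\Psi(Q_\iota+\nabla\zeta)-\Psi(Q_\iota)$ satisfies $|\mathcal Rg|\le C_0$ everywhere and $|\mathcal Rg|\le\varepsilon$ outside $B$.*

*In addition, either one of the following can be required:*

*C) $\|z\|_{C^k}\le\varepsilon$.*

*D) $\|z\|_{C^{m+2}}\le\varepsilon$, and on a smaller concentric ball $B'$ we have $Q_\iota+\nabla\zeta=Q_{3-\iota}$ and $|\mathcal Rg|\le\varepsilon$.*

*Proof.* According as $\iota=1$ or $\iota=2$, put
$$\zeta^{ij}=(x^{ij},D_+^jz_+,D_-^iz_-,0,0)\quad\text{or}\quad\zeta^{ij}=(\Theta x^{ij},0,0,D_+^jz_+,D_-^iz_-).$$
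By Lemma 3.4, $Q_\iota+\nabla\zeta^{ij}$ takes its values in $\Sigma$. Its value at $0$ is $Q_{3-\iota}$.

Let $g^{ij}$ be the corresponding function in B). Since $\Psi$ is Lipschitz and $\beta>1$, we have, uniformly in $i,j$,
$$|g^{ij}(t)|+(1+|t|)|\nabla g^{ij}(t)|\le C(1+|t|)^{-\alpha}\quad\text{a.e.}\tag{17}$$
Split the integral defining $\mathcal Rg^{ij}(t)$ at distance $(1+|t|)/2$ from $t$. On the near part use the derivative bound and the vanishing spherical means of the kernel. On the far part use the size bound. This gives
$$|\mathcal Rg^{ij}(t)|\le C_0(1+|t|)^{-\alpha}.\tag{18}$$

On an annulus $C\lambda^{-i}\le|t|\le\lambda^j/C$, we have $x^{ij}=\hat x$ and the auxiliary part vanishes. There $g^{ij}$ is $\mathcal G$-invariant, because $\Psi$ is constant on orbits in $\Sigma_0$. The $\mathcal G$-average of the kernel is zero, so this annulus contributes nothing to $\mathcal Rg^{ij}(0)$. Estimating the remaining regions by (17), we obtain
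$$|\mathcal Rg^{ij}(0)|\le C(\lambda^{-\alpha j}+\lambda^{-i}).\tag{19}$$

Let $t_0$ be the centre of $B$ and put
$$\zeta(t)=r\lambda^{-j}\zeta^{ij}\big(\lambda^j(t-t_0)/r\big).$$
For a small $r>0$, independent of $i,j$, its support lies in $B$. Property A) holds, and (18) gives B) for large $j$.

The term coming from $z_+$ is $r\lambda^{-\alpha j}z_+((t-t_0)/r)$, which tends to zero in every $C^k$. Taking $i=\infty$ and $j$ large gives C).

For D), fix $j$ large and then take $i$ large but finite. The term coming from $z_-$ has $C^{m+2}$ norm
$$O\big(\lambda^{(m+1-\beta)i}\big)=O(\lambda^{-i/3}).$$
The gradient of $\zeta$ is constant near $t_0$. Since $g$ is Lipschitz, $\mathcal Rg$ is continuous, and (19) provides $B'$. ■

### 4.2. A sufficient optimality condition

The full state is $x=(\xi,v)$. Here $\xi=(w^1,w^2,y,z)$, and $v$ consists of $d$ further vector fields, where $\mathbb R^d$ is the target of $\Psi$. This determines $n$. With $R_2=C_0+2\max|\Psi|+2$, we define
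$$U=\big\{(P,V):\ (P,\Psi(0)+\operatorname{tr}V)\in K,\ |V|_\infty\le R_2\big\}.\tag{20}$$
This is a compact convex polytope which depends only on $m$.

THEOREM 4.1 *For every compact $S\subset\operatorname{int}\Omega$ there is $\delta>0$ with the following property. Let $\xi$ be Lipschitz and supported in $S$, with $\nabla\xi\in\Sigma$ a.e. and auxiliary part $z\in C^{k+2}$, $0\le k\le\infty$. Suppose that $g=\Psi(\nabla\xi)-\Psi(0)$ satisfies*
$$\|g\|_{L_1}\le\delta,\qquad\|\mathcal Rg\|_{L_\infty}\le C_0+1.\tag{21}$$
*Then there are $A\in\operatorname{int}U$, $f\in C^k$ and $v$ such that $(\xi,v)$ is the optimal state of (P). The map $v$ is $C^1$ wherever $g$ is locally Lipschitz.*

*Proof.* Fix $\chi_1,\dots,\chi_4\in C_c^\infty(\operatorname{int}\Omega)$, with values in $[0,1]$, such that:

- $\chi_1=1$ near $S$;
- $\chi_2\not\equiv0$, and its support is disjoint from that of $\chi_1$;
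- $\chi_3=1$ on both of these supports;
- $\chi_4=1$ near $\operatorname{supp}\chi_3$.

For $\delta\le1$ put
$$g_1=g+\delta\chi_2\Psi(0),\qquad\bar g=\int g_1\Big/\int\chi_3,\qquad g_2=g_1-\chi_3\bar g.$$
The points $(\nabla\xi,\Psi(0)+g_1)$ lie in $K$ a.e., and in its interior where $\chi_2>0$. Their mean with weight $\chi_3$ is $(0,\Psi(0)+\bar g)$, which is therefore interior to $K$. Since $\bar g=O(\delta)$, the matrix $A=(0,\bar g\otimes\mathrm{Id}/m)$ is interior to $U$ for small $\delta$.

*Feasibility.* The function $\nabla\chi_4\cdot\nabla\Delta^{-1}g_2$ is smooth, has integral zero and is $O(\delta)$ in each $C^l$ norm. By Bogovskiĭ's theorem it equals $\operatorname{div}v_1$, where $v_1\in C_c^\infty(\operatorname{int}\Omega)$ and $\|v_1\|_{C^1}=O(\delta)$. Set
$$v=\chi_4\nabla\Delta^{-1}g_2-v_1+\bar g\otimes t/m .$$
Then $(\xi,v)=At$ near $\partial\Omega$, and
$$\operatorname{div}v=g_1+(1-\chi_3)\bar g.$$
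Where $\chi_3<1$, both $g_1$ and $\nabla\xi$ vanish. Convexity thus gives $(\nabla\xi,\Psi(0)+\operatorname{div}v)\in K$ a.e.

Moreover, $\nabla v=\chi_4\nabla^2\Delta^{-1}g+O(\delta)$. By (21), its entries are bounded by $R_2$ for small $\delta$. Hence $(\xi,v)$ is feasible. The stated regularity of $v$ follows from interior estimates for the Newtonian potential.

*Optimality.* Let $f_1$ have auxiliary part $-c_2\Delta z$ and all other components zero. Put
$$f_2=-\Delta v+\nabla\big(\chi_1\Psi(\nabla\xi)\big).$$
Since $\Delta v-\nabla g$ is smooth and $\chi_1\Psi(\nabla\xi)=g+\chi_1\Psi(0)$, the function $f_2$ is smooth. Thus $f=(f_1,f_2)\in C^k$.

Let $(\xi+\eta,v+\sigma)$ be feasible. By (5), (16) and the definition of $f$,
$$\int_\Omega(\nabla\xi\cdot\nabla\eta-f_1\cdot\eta)\,dt=-\int_\Omega\chi_1\,q(\nabla\xi,\nabla\eta)\,dt,\tag{22}$$
$$\int_\Omega(\nabla v\cdot\nabla\sigma-f_2\cdot\sigma)\,dt=\int_\Omega\chi_1\,\Psi(\nabla\xi)\cdot\operatorname{div}\sigma\,dt.\tag{23}$$
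On $\operatorname{supp}\chi_1$ we have $\operatorname{div}v=g$. Feasibility therefore implies
$$\big(\nabla\xi+\nabla\eta,\ \Psi(\nabla\xi)+\operatorname{div}\sigma\big)\in K$$
a.e. on that set. By (6), the sum of (22) and (23) is nonnegative. The competitor's cost thus exceeds that of $(\xi,v)$ by at least $\frac12\int_\Omega(|\nabla\eta|^2+|\nabla\sigma|^2)\,dt$. ■

### 4.3. Proof of the main results

Let $E$ be a compact nowhere dense subset of an open set $\mathcal O$. There are pairwise disjoint closed balls in $\mathcal O\setminus E$, of arbitrarily small total volume, with two properties:

- every neighbourhood of a point of $E$ contains one of them;
- every compact set disjoint from $E$ meets only finitely many of them.

To construct them, choose at stage $l$ a finite $1/l$-net in $E$. Within distance $1/l$ of each net point, place a small closed ball which avoids $E$ and all earlier balls. We say that these balls *accumulate on $E$*.

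*Proof of Theorem 1.1 (a).* Fix a compact neighbourhood $S\subset\operatorname{int}\Omega$ of $E$, and take $\delta$ from Theorem 4.1. Choose balls $B_l\subset S$ accumulating on $E$ with
$$2\max|\Psi|\sum_l|B_l|\le\delta.\tag{24}$$
Apply Lemma 4.1 in $B_l$, with $\iota=1$, $\varepsilon=2^{-l}$, $k=l$ and alternative C). Denote the resulting functions by $\zeta_l$ and $g_l$, and put $\xi=\sum_l\zeta_l$.

The gradients of the partial sums lie in $\Sigma$. Hence $\xi$ is Lipschitz, $\nabla\xi\in\Sigma$ a.e., and $g=\sum_lg_l$ in $L_2$. The auxiliary part of $\xi$ is $C^\infty$. Since the balls are disjoint, B) gives $\sum_l|\mathcal Rg_l|\le C_0+1$. Together with (24), this proves (21), so Theorem 4.1 applies.

Outside $E$ the sums are locally finite, and hence $x^*=(\xi,v)$ is $C^1$ there. In each $B_l$, the gradient $\nabla\xi$ is continuous and takes both values $Q_1$ and $Q_2$. The assertion follows with $c_0=|Q|$. ■

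*Proof of Theorem 1.1 (b).* Fix an open ball whose closure $S$ lies in $\operatorname{int}\Omega$, and take $\delta$ from Theorem 4.1. Call this ball a *core of type* 1. We proceed recursively.

In a core $H$ of type $\iota$, choose a nonempty compact nowhere dense set $E_H$ all of whose nonempty relatively open subsets have positive measure. A product of fat Cantor sets will do. Choose balls in $H$ accumulating on $E_H$. In each of them apply Lemma 4.1 with this $\iota$ and alternative D). The resulting balls $B'$ are the next cores, of type $3-\iota$.

Enumerate all the balls as $B_l$, with each ball preceding its descendants. Choose their volumes so that (24) holds, and choose the tolerances with $\sum_l\varepsilon_l\le1$.

At each step, $\zeta_l$ is added inside a core on which the preceding sum has constant gradient $Q_\iota$. By A), all partial sums therefore have gradients in $\Sigma$, and
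$$\Psi\Big(\sum_{l\le l_0}\nabla\zeta_l\Big)-\Psi(0)=\sum_{l\le l_0}g_l .$$
By (24), almost every point belongs to only finitely many balls. Thus $\xi=\sum_l\zeta_l$ is Lipschitz, $\nabla\xi=\sum_l\nabla\zeta_l\in\Sigma$ a.e., and $g=\sum_lg_l$ in $L_2$. The auxiliary part of $\xi$ is $C^{m+2}$.

The sets $B_l\setminus B_l'$ are pairwise disjoint, and $|\mathcal Rg_l|\le\varepsilon_l$ outside the $l$-th of them. Hence (21) holds. Theorem 4.1 makes $(\xi,v)$ optimal for a load $f\in C^m$.

Let $E$ be the closure of the union of all sets $E_H$. If $H$ has type $\iota$, then $\nabla\xi=Q_\iota$ a.e. on $E_H$. Every open set $\mathcal O$ meeting $E$ meets some $E_H$, and does so in positive measure. It also contains one of the balls accumulating on $E_H$, and therefore a whole set $E_{H'}$ belonging to a core of the other type.

Consequently, every representative of the entry $\partial y_1/\partial t_1$ of $u^*$ takes both values $0$ and $b_0$ on $\mathcal O\cap E$. Its restriction to $E$ has no point of continuity. But the restriction of a function of first Baire class to a nonempty closed set always has such a point (Kechris, 1995, Section 24.B). ■

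*Proof of Corollary 1.1.* The map $x^*-At$ has compact support in $\operatorname{int}\Omega$. Since $U$ is convex, mollifying this map produces smooth feasible states whose costs converge to the minimum of (P). The three infima therefore coincide. A solution of either qualified problem would solve (P), and hence equal $x^*$. This contradicts Theorem 1.1 (b). ■
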